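# Exact Step-Size Limits for Gradient-Tracking Diffusion on Periodic Mixing Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Liu and Al-Naffouri proved that gradient tracking on a periodic schedule of doubly stochastic matrices solves decentralized least-squares problems at a linear rate, provided the step size is small enough. For the same recursion and assumptions, we replace their sufficient condition by an exact one. For every schedule, semidefinite feasibility problems determine the worst-case rate at every step size and the supremum $\omega^\star/L$ of the step sizes that are safe for all problems. With the best step size, the worst-case time constant is $(1+o(1))Q/\omega^\star$ as the condition number $Q$ grows. We then estimate $\omega^\star$ in terms of the period $\tau$ and the block gap $g=1-\epsilon_\tau$. Existing guarantees for this recursion on general schedules stop at order $g^2/\tau^2$. For symmetric positive semidefinite schedules we prove $\omega^\star\ge g/(40\tau^2)$ and show that this order is attained. If the matrices also commute, the worst-case order for $\tau\ge3$ is exactly $\tau^{-1}\min\{1/\log\tau,\,(g/\log^2\tau)^{1/3}\}$. In particular, the one-peer hypercube has step-size limit $\Theta(1/(L\tau\log\tau))$.

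## Introduction

In a decentralized satellite-navigation network, each receiver sees only some of the satellites. Its least-squares loss in the shared parameters is convex but usually singular, and only the network average is strongly convex. Zheng, Liu and Al-Naffouri [1] solve this problem with GraT-Diff, a gradient-tracking method [2, 3] that cycles through $\tau$ learned mixing matrices. Suppose that one period contracts disagreement by the factor $\epsilon_\tau=1-g$. Their convergence theorem [1, Supplementary Theorem 2] gives the rate $1-m\tau\mu/4$ per period, for step sizes with $\mu L=O(g^3\tau^{-5/2}Q^{-1/2})$. Here $L$ and $m$ are the smoothness and strong-convexity constants, and $Q=L/m$.

Several other analyses apply to switching graphs. Nedić, Olshevsky and Shi [3] established linear convergence by a small-gain argument. Nguyen, Jiang, Ying and Uribe [4] treated exact finite-time consensus schedules, including one-peer hypercubes and one-peer exponential graphs, with $\mu L$ of order $\tau^{-2}$. Fainman and Vlaski [5] studied a related recursion on symmetric periodic schedules with $\epsilon_\tau\le3/4$, under a restriction on $\mu L$ proportional to $1/(\tau Q)$. For the recursion of [1], Alghunaim [6] obtained a linear rate with $\mu L$ of order $g^2\tau^{-2}Q^{-1/2}$ when each local loss is strongly convex. His convex result and the nonconvex result of Song, Huang and Pu [7] allow order $g^2/\tau^2$. These works cover nonquadratic losses, and most allow gradient noise. They give sufficient conditions in which the schedule is summarized by $\tau$ and $\epsilon_\tau$.

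More is known for a fixed symmetric matrix. Koloskova, Lin and Stich [8] improved the dependence on the spectral gap, and Tian, Chai and Xu [9] computed optimal worst-case rates over all graphs with a given gap. Colla and Hendrickx [10] bound the finite-horizon performance of decentralized methods by semidefinite programs. None of these results identifies the step-size limit of a periodic schedule.

Our contributions are the following.

- For every schedule allowed in [1], we characterize the exact worst-case rate and the exact step-size limit $\omega^\star$. We also show that $\omega^\star$ fixes the best achievable rate on ill-conditioned problems, including its leading constant (Theorem 1).
- For symmetric positive semidefinite schedules, we improve the gap dependence of the step size from $g^2$ to $g$. For commuting ones, we improve it to $g^{1/3}$ and improve the period dependence from $\tau^{-2}$ to $1/(\tau\log\tau)$ (Theorem 2).
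- We construct schedules and problems that match both bounds up to absolute constants (Theorem 3).

The **Results** section summarizes these findings, and the **Discussion** states their scope. The **Methods** section sets up the two semidefinite tests. Formal statements and all proofs are in the **Supplementary Information**.

## Results

### The Setting

Node $r\in\{1,\dots,R\}$ holds a convex quadratic $f_r(\mathbf z)=\frac12\mathbf z^\top H_r\mathbf z-\mathbf b_r^\top\mathbf z$ on $\mathbb R^d$. This is the form that the losses of [1] take once the receiver states are eliminated. Given a schedule $\theta=\{W^{(l)}\}_{l=0}^{\tau-1}$, put $W_k=W^{(k\bmod\tau)}$. The algorithm starts from $\mathbf g_r^0=\nabla f_r(\mathbf z_r^0)$ and iterates

$$
\begin{aligned}
\mathbf z_r^{k+1}&=\textstyle\sum_{r'}[W_k]_{rr'}(\mathbf z_{r'}^k-\mu\mathbf g_{r'}^k),\\
\mathbf g_r^{k+1}&=\textstyle\sum_{r'}[W_k]_{rr'}\mathbf g_{r'}^k+\nabla f_r(\mathbf z_r^{k+1})-\nabla f_r(\mathbf z_r^k).
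\end{aligned}\tag{1}
$$

We write

$$
\omega=\mu L,\qquad \ell=1+\ln\tau,\qquad \Psi=\min\{\ell^{-1},\,(g/\ell^2)^{1/3}\}.
$$

For a fixed schedule, $\rho^\star(\omega,Q)$ denotes the worst asymptotic rate per iteration over all dimensions, all initial points and all problems with constants $L$ and $m$. We call $1/(1-\rho^\star)$ the time constant.

### Each Schedule Has an Exact Step-Size Limit

The test (5) below assigns a number $\omega^\star(\theta)$ to the schedule. If $\mu L<\omega^\star$, recursion (1) converges linearly on every problem. If $\mu L>\omega^\star$, it fails on some problem. Moreover,

$$
\inf_{\omega>0}\rho^\star(\omega,Q)=1-\frac{\omega^\star(\theta)+o(1)}{Q}\qquad(Q\to\infty).
$$

### Symmetry and Commutation Enlarge the Limit

Positive semidefinite (PSD) schedules arise naturally in [1]. The lazy version $(I+W)/2$ of a symmetric stochastic matrix is PSD, and the regularizer $\|W\|_*-\operatorname{tr}W$ proposed there vanishes exactly on symmetric PSD matrices. Commuting schedules include circulant schedules, polynomials in one Laplacian, and dimension-by-dimension mixing on product graphs. Table 1 collects the bounds.

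**Table 1.** Linear-rate guarantees for (1). Absolute constants are omitted, except in the row for Theorem 1.

| Analysis | Schedules | Range of $\mu L$ | Time constant |
|---|---|---|---|
| [1] | all | $g^3\tau^{-5/2}Q^{-1/2}$ | $Q^{3/2}\tau^{5/2}/g^3$ |
| [6] | all | $g^2\tau^{-2}Q^{-1/2}$ | $Q^{3/2}\tau^2/g^2$ |
| Theorem 1 | all | $\omega^\star(\theta)$, exact | $(1+o(1))Q/\omega^\star(\theta)$ |
| Theorem 2(a) | all | $g^2/\tau^2$ | $Q\tau^2/g^2$ |
| Theorem 2(b) | symmetric PSD | $g/\tau^2$, attained | $Q\tau^2/g$ |
| Theorem 2(c) | commuting symmetric PSD | $\Psi/\tau$, attained | $Q\tau/\Psi+\tau\sqrt Q/g$ |
| Theorem 2(d) | one-peer exponential | $1/(\tau\ell)$ | $Q\tau\ell$ |

## Discussion

The schedule in [1] is trained to make $\epsilon_\tau$ small. Our results show that $\epsilon_\tau$ does not determine the achievable speed. By Theorems 2(c) and 3(a), two symmetric PSD schedules with the same period and the same $\epsilon_\tau$ can have limits whose ratio is at least of order $g^{-2/3}$. By Theorem 1, their optimal time constants differ by the same factor for large $Q$. This suggests $\omega^\star$ as a design criterion for ill-conditioned problems.

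Like the theorem of [1], our results concern quadratic losses, exact gradients and a periodic schedule. They describe asymptotic rates and do not bound the transient prefactor. Exactness refers to the worst case over the dimension $d$, for which $d=6R\tau$ suffices. In smaller dimensions the guarantees remain valid but may be conservative. The examples matching Theorem 2(b) have $g=O(1/\tau)$, and we do not claim that this bound is sharp for larger gaps.

## Methods

### Notation and Conventions

Norms are Euclidean or spectral. The letters $c,C$ and the symbols $O(\cdot)$ and $\asymp$ involve only absolute constants. A relation $A\preceq B$ includes the requirement that both sides be Hermitian. We put

$$
N=\tau/g,\qquad \kappa=\tau\omega,\qquad \nu=\omega/Q=\mu m .
$$

An $R\times R$ matrix acts on stacked vectors through its Kronecker product with $I_d$. Let $E=R^{-1/2}\mathbf 1\otimes I_d$, $J=EE^*$ and $J_\perp=I-J$. Let $K_r=\mu H_r$, $K=\operatorname{blkdiag}(K_r)$ and $\bar K=E^*KE=\frac1R\sum_rK_r$.

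### Error Dynamics and Modes

Let $\mathbf z^\star$ be the minimizer of $\sum_r f_r$. Stack the vectors $\mathbf z_r^k-\mathbf z^\star$ into $z^k$ and the vectors $\mu\mathbf g_r^k$ into $v^k$. Then

$$
z^{k+1}=W_k(z^k-v^k),\qquad v^{k+1}=W_kv^k+K(z^{k+1}-z^k),\qquad Jv^k=JKz^k. \tag{2}
$$

Every pair satisfying the last identity is an initial state of (1): take $\mu\mathbf b_r=K_rz_r^0-v_r^0$, so that $\mathbf z^\star=0$. The worst rate for given Hessians, denoted $\rho(K)$, is therefore the $\tau$th root of the spectral radius of the period map on these pairs. In the coordinates $(z,J_\perp v)$ this map is polynomial in $K$, so $\rho(K)$ is continuous.

We work with complex $\tau$-periodic sequences and the inner product $\langle x,y\rangle=\frac1\tau\sum_{k=0}^{\tau-1}x_k^*y_k$. For $\zeta\ne0$ define $(qx)_k=\zeta x_{k+1}$ and $(Wx)_k=W_kx_k$. A *mode of $K$ at $\zeta$* is a nonzero solution of

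$$
qz=W(z-v),\qquad qv=Wv+(q-1)u,\qquad Jv=Ju \tag{3}
$$

with $u=Kz$. Equivalently, $(\zeta^kz_k,\zeta^kv_k)$ solves (2). Thus $\rho(K)$ is the largest $|\zeta|$ at which a mode exists, or $0$ if there is none. Multiplying $\zeta$ by a $\tau$th root of unity does not affect existence, so we always take $|\arg\zeta|\le\pi/\tau$.

Write $x_k=\sum_j\hat x_je^{2\pi ijk/\tau}$, with $-\tau/2<j\le\tau/2$. The operator $q-1$ multiplies $\hat x_j$ by $\Delta_j=\zeta e^{2\pi ij/\tau}-1$. We denote by $\Pi$ the projection onto constant sequences, and put $\Pi'=I-\Pi$.

### Two Semidefinite Tests

For $d=1$, and without the relation $u=Kz$, the solutions of (3) form a space of dimension $n\le3R\tau$ that depends only on $\theta$ and $\zeta$. Fix a basis. Let $Z_r,U_r\in\mathbb C^{n\times\tau}$ list, one basis element per row, the values of $z$ and $u$ at node $r$ over a period. Put $Y_r=\omega Z_r-U_r$ and $Y=[Y_1\ \cdots\ Y_R]$.

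The *rate test* asks for $X\succeq0$ with $\operatorname{tr}X=1$ and

$$
Y_r^*XY_r\preceq\omega\,Z_r^*XY_r\ \ \text{for all }r,\qquad
Y^*XY\preceq R(\omega-\nu)\operatorname{blkdiag}(Z_r^*XY_r). \tag{4}
$$

The *limit test* asks for $X\succeq0$ with

$$
\textstyle\sum_r\operatorname{tr}(U_r^*XU_r)=1,\qquad U_r^*XU_r\preceq\omega\,Z_r^*XU_r\ \ \text{for all }r. \tag{5}
$$

Neither test involves $d$ or the Hessians. We define

$$
\omega^\star(\theta)=\inf\{\omega>0:\ (5)\text{ is feasible for some }|\zeta|=1\}.
$$

---

# Supplementary Information: Proofs of the Exact and Sharp Bounds

We first list the assumptions, then collect six lemmas about modes, and finally prove the three theorems. The lemmas are proved in Notes S1–S6.

## Necessary Assumptions

**Assumption 1 (Losses).** We have $0\preceq H_r\preceq LI$ for all $r$, and $\frac1R\sum_rH_r\succeq mI$ with $m>0$. Equivalently, $0\preceq K_r\preceq\omega I$ and $\bar K\succeq\nu I$. We call such $K$ *admissible*, and set $\rho^\star(\omega,Q)=\sup\rho(K)$ over admissible $K$ in all dimensions.

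**Assumption 2 (Schedule).** Each $W^{(l)}$ is entrywise nonnegative and doubly stochastic, and $\|W^{(\tau-1)}\cdots W^{(0)}-J\|=\epsilon_\tau=1-g$ with $0<g\le1$.

Restricting to least-squares losses, as in [1], does not change $\rho^\star$. Indeed, the admissible matrices $(1-t)K_r+t\omega I$ are invertible and tend to $K_r$ as $t\downarrow0$. A quadratic with positive definite Hessian is a least-squares loss up to a constant.

## Error Recursion and Lemmas

For $j\ne0$, the point $\zeta e^{2\pi ij/\tau}$ makes an angle of at least $\pi|j|/\tau$ with the positive axis. Hence

$$
|\Delta_j|\ge 2|j|/\tau,\qquad \textstyle\sum_{j\ne0}|\Delta_j|^{-1}\le\tau\ell. \tag{S1}
$$

For a mode, put $z_\perp=J_\perp z$, $v_\perp=J_\perp v$ and $\bar v=E^*v$. Since $(q-1)E^*z=-\bar v$, equation (3) gives

$$
(q-W)z_\perp=-Wv_\perp,\qquad (q-W)v=K\big((q-1)z_\perp-E\bar v\big). \tag{S2}
$$

Applying $E^*$ to the second identity gives

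$$
(q-1+\bar K)\bar v=(q-1)E^*Kz_\perp. \tag{S3}
$$

**Lemma 1 (Disagreement resolvent).** If $|\zeta|\ge1-1/(8N)$, then $q-W$ is invertible on the range of $J_\perp$, and $\mathcal R=(q-W)^{-1}J_\perp$ satisfies $\|\mathcal R\|\le3N$.

*Proof.* See Note S1.

**Lemma 2 (Reductions).** Suppose that complex Hermitian matrices $0\preceq K_r\preceq\omega I$ have a mode at $\zeta$.

1. Some real family in dimension $2d$, with the same eigenvalue bounds on $K_r$ and $\bar K$, has a mode at $\zeta$.
2. If $|\zeta|\ge1$ and $\bar K\succ0$, then $u\neq0$.
3. If $|\zeta|\ge1$ and $(u,v,z_\perp)\ne0$, then some real family $0\preceq K'_r\preceq\omega I$ with $\bar K'\succ0$ has $\rho(K')\ge1$.

*Proof.* See Note S2.

**Lemma 3 (Interpolation with a bound on the sum).** Let $A_r,B_r\in\mathbb C^{d\times\tau}$, $B=[B_1\ \cdots\ B_R]$, $a>0$ and $b\ge0$. There are matrices $0\preceq M_r\preceq aI$ with $M_rA_r=B_r$ if and only if $B_r^*B_r\preceq aA_r^*B_r$ for all $r$. They can be chosen with $\sum_rM_r\preceq bI$ if and only if, in addition, $B^*B\preceq b\operatorname{blkdiag}(A_r^*B_r)$.

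*Proof.* See Note S3.

The first assertion of Lemma 3 is the known interpolation condition for a symmetric operator [11]. The second lets us impose strong convexity on the average alone. The principle that a convex robustness test can become exact when the uncertain blocks have unrestricted dimension comes from robust control; see [12].

**Lemma 4 (Loop inequality).** Let $K$ be admissible and $\omega\le1/(4N)$. If a mode exists with $|\zeta|\ge1-\nu/2$, then

$$
1\le\|\mathcal RK(q-1)\mathcal R\|+27\omega^2N^2. \tag{S4}
$$

In particular, $\rho(K)<1-\nu/2$ whenever $\omega\le1/(24N^2)$.

*Proof.* See Note S4.

This is a small-gain argument in the spirit of [3]. We keep the product in (S4) intact, because for structured schedules its norm is much smaller than the product of the norms.

The last two lemmas concern commuting symmetric PSD schedules. Put $G=I-\prod_lW^{(l)}$. Its kernel is the range of $J$, and its other eigenvalues lie in $[g,1]$. Let $0<\delta\le g/2$, suppose that $1-\delta\le|\zeta^\tau|<1$, and set

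$$
\sigma=\zeta^\tau-1,\qquad s=|\sigma|,\qquad F=(\sigma+G)^{-1},\qquad \mathcal K=\tau K .
$$

For $a\in[g,1]$ we have $|\sigma+a|\ge|\zeta^\tau|-(1-a)\ge a/2$, and so $s\le3|\sigma+a|$. Thus

$$
|\sigma+a|\ge\max\{a/2,\ s/3\}\quad\text{for every eigenvalue }a\text{ of }G. \tag{S5}
$$

**Lemma 5 (Averaging over a period).** In this setting, every mode of an admissible $K$ has $v\ne0$ and

$$
\|(I+\sigma F\mathcal KF\,\Pi)v\|\le C\kappa\ell\,\|v\|.
$$

*Proof.* See Note S5.

**Lemma 6 (The averaged operator).** There is an absolute constant $c_1\in(0,\frac14]$ with the following property. If $K$ is admissible, $\kappa\le c_1$ and $\delta=c_1\min\{\kappa/Q,\ g^2/\kappa\}$, then

$$
\|(I+\sigma F\mathcal KF)^{-1}\|\le C\big(1+\sqrt{\kappa/g}\big).
$$

*Proof.* See Note S6.

This choice of $\delta$ is at most $c_1g$, as required for (S5). The logarithm in $\Psi$ comes from Lemma 5, and the cube root comes from multiplying the two estimates.

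## Convergence Results

**Theorem 1 (Exact rate and exact step-size limit).** Let Assumptions 1 and 2 hold.

1. For all $\omega>0$ and $Q\ge1$,
$$\rho^\star(\omega,Q)=\sup\{|\zeta|:\ (4)\text{ is feasible at }\zeta\},$$
where $\sup\emptyset=0$. The worst case is attained in dimension $6R\tau$.
2. If $\omega<\omega^\star$, then $\rho^\star(\omega,Q)<1$ for every $Q$. If $\omega>\omega^\star$, then $\rho^\star(\omega,Q)\ge1$ for all large $Q$. Moreover, $g^2/(24\tau^2)\le\omega^\star\le2$.
3. For $0<\omega<\omega^\star$ we have $\lim_{Q\to\infty}Q\,(1-\rho^\star(\omega,Q))=\omega$. Furthermore,
$$\lim_{Q\to\infty}Q\Big(1-\inf_{\omega>0}\rho^\star(\omega,Q)\Big)=\omega^\star .$$

*Proof.* **Part 1.** Each coordinate of a solution of (3) is a scalar solution. Nonzero solutions in dimension $d$ therefore correspond to nonzero matrices $T\in\mathbb C^{d\times n}$, and their values at node $r$ are the columns of $TZ_r$ and $TU_r$. Put $M_r=\omega I-K_r$. The relation $u=Kz$ reads $M_rTZ_r=TY_r$, and admissibility reads

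$$
0\preceq M_r\preceq\omega I,\qquad \textstyle\sum_rM_r\preceq R(\omega-\nu)I .
$$

By Lemma 3, such $M_r$ exist exactly when $X=T^*T$ satisfies (4). Thus a mode of an admissible $K$ gives a feasible $X$ after scaling. Conversely, a feasible $X$ gives a mode of a complex admissible family, by taking $T=X^{1/2}$.

Lemma 2 makes this family real, in dimension $2n\le6R\tau$. We pad it to dimension $6R\tau$ with coordinates on which $K_r=\omega I$. Compactness and continuity of $\rho$ give attainment.

**Part 2.** By the same argument, (5) is feasible exactly when some Hermitian family $0\preceq K_r\preceq\omega I$ has a mode at $\zeta$ with $u\ne0$.

Let $\omega<\omega^\star$ and let $K$ be admissible. By Lemma 2(2), no $tK$ with $0<t\le1$ has a mode on the unit circle. Lemma 4 gives $\rho(tK)<1$ for small $t$, so $\rho(K)<1$ by continuity. Since the supremum is attained, $\rho^\star<1$.

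Let $\omega>\omega^\star$. Lemma 2(3) gives a real family $K'\preceq\omega I$ with $\bar K'\succ0$ and $\rho(K')\ge1$. It is admissible for all large $Q$.

The lower bound on $\omega^\star$ now follows from Lemma 4. The upper bound follows from $K=2I$, for which the network average is multiplied by $-1$ at each step.

**Part 3.** The choice $K=\nu I$ shows that $\rho^\star\ge1-\omega/Q$. For the converse, fix $\omega<\omega^\star$ and let $Q\to\infty$ along any sequence. Choose worst-case families $K$ in dimension $6R\tau$ and modes with $|\zeta|=\rho^\star$, so that $|\zeta|\to1$.

We may normalize $\|z_\perp\|+\|v\|=1$, because $z_\perp=v=0$ forces $\bar KE^*z=0$ and hence $z=0$. Pass to a subsequence along which $(K,\zeta,z_\perp,v)$ converges. The limit satisfies (S2) and (S3), with $|\zeta|=1$.

For the limiting family, split $\mathbb C^d$ into $\mathcal N=\ker\bar K=\bigcap_r\ker K_r$ and $\mathcal N^\perp$. The equations respect this splitting.

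- On $\mathcal N^\perp$, set $z=z_\perp+E\bar K^{-1}E^*(v-Kz_\perp)$. Then $Jv=JKz$, and (S3) gives $(q-1)E^*z=-\bar v$. So (3) holds with $u=Kz$, and this component vanishes by Part 2.
- On $\mathcal N$ we have $K=0$. Lemma 1 gives $v_\perp=z_\perp=0$, and $(q-1)\bar v=0$.

The normalization and (S1) now force the limit to have $\zeta=1$, $z_\perp=0$ and $\bar v$ a nonzero constant.

Return to the sequence, and put $a=\Pi\bar v$. Applying $\Pi$ to (S3) gives $(\zeta-1)(a+o(1))=-\bar Ka$, where $a$ has a nonzero limit. Therefore

$$
1-\zeta=(1+o(1))\,\frac{a^*\bar Ka}{a^*a}.
$$

The quotient is real, is at least $\omega/Q$, and tends to zero. Hence $1-|\zeta|\ge(1-o(1))\omega/Q$, which proves the first limit.

The first limit shows that the lower limit in the second formula is at least $\omega^\star$. For the upper limit, fix $\omega'>\omega^\star$. If $\omega\le\omega'$, then $\rho^\star\ge1-\omega'/Q$. If $\omega'\le\omega\le2$, the family $K'$ obtained for $\omega'$ in Part 2 is admissible once $Q\ge2/\lambda_{\min}(\bar K')$, so $\rho^\star\ge1$. If $\omega\ge2$, the choice $K=\omega I$ gives $\rho^\star\ge1$. Letting $\omega'\downarrow\omega^\star$ completes the proof. ∎

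**Theorem 2 (Explicit ranges).** Let Assumptions 1 and 2 hold. There is an absolute constant $c>0$ for which the following statements are true.

**(a)** If $\mu L\le g^2/(24\tau^2)$, then $\rho^\star<1-\mu m/2$.

**(b)** If every $W^{(l)}$ is symmetric PSD and $\mu L\le g/(40\tau^2)$, then $\rho^\star<1-\mu m/2$.

**(c)** If the $W^{(l)}$ are symmetric PSD and commute, and $\mu L\le c\Psi/\tau$, then
$$\rho^\star<1-c\min\Big\{\mu m,\ \frac{g^2}{\tau^2\mu L}\Big\}.$$

**(d)** Let $R=2^\tau$ and $W^{(l)}=\frac12(I+S^{2^l})$, where $S$ is the cyclic shift of the nodes. If $\mu L\le c/(\tau\ell)$, then $\rho^\star<1-\mu m/2$.

In each case, $\omega^\star$ is at least the stated bound on $\mu L$.

*Proof.* Part (a) is Lemma 4, and the final assertion follows from Theorem 1(2).

In the other parts it suffices to exclude modes with $\bar\rho(\omega)\le|\zeta|<1$, where $\bar\rho(\omega)$ is the claimed rate. Indeed, apply this exclusion to $tK$ for $0<t\le1$. The continuous function $\rho(tK)$ is below $1$ for small $t$ and avoids $[\bar\rho(t\omega),1)$. It therefore stays below $\bar\rho(t\omega)$.

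**(b)** Let $f,f'$ lie in the range of $J_\perp$ and have norm at most $1$. Put $x=\mathcal Rf$, $y=\mathcal R^*f'$ and $\mathcal D=\langle x,(I-W)x\rangle$. Since $qx=Wx+f$ and $W^2\preceq W$,

$$
|\zeta|^2\|x\|^2\le\|x\|^2-\mathcal D+2\|x\|+1 .
$$

Using $\|x\|\le3N$ and $1-|\zeta|^2\le1/(4N)$, we obtain $\mathcal D\le10N$. Since $(I-W)^2\preceq I-W$, this and (S1) give

$$
\|(q-1)x\|\le\sqrt{\mathcal D}+1\le5\sqrt N,\qquad \|\Pi'x\|\le\tfrac52\tau\sqrt N .
$$

Next,

$$
(\zeta-1)\|\Pi x\|^2=-\mathcal D+\langle x,f\rangle-\langle\Pi'x,(q-1)x\rangle,
$$

so $|\zeta-1|\,\|\Pi x\|^2\le26\tau N$. The same estimates hold for $y$, which satisfies $q^*y=Wy+f'$.

The matrix $K$ does not depend on time, so it commutes with $\Pi$. Hence

$$
|\langle y,K(q-1)x\rangle|\le\omega|\zeta-1|\,\|\Pi y\|\,\|\Pi x\|+\omega\|\Pi'y\|\,\|(q-1)x\|\le39\omega\tau N .
$$

The right side of (S4) is thus at most $39/40+27/1600<1$, and no mode exists.

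**(c)** Take $\delta$ as in Lemma 6. By Lemmas 5 and 6, a mode with $1-\delta\le|\zeta|^\tau<1$ would imply

$$
1\le C\kappa\ell\big(1+\sqrt{\kappa/g}\big)\le C(c+c^{3/2}).
$$

This is false for small $c$. Since $(1-\delta)^{1/\tau}\le1-\delta/\tau$, the stated rate follows. Choosing $\kappa=\min\{c\Psi,\ g\sqrt Q\}$ gives the time constant in Table 1.

**(d)** The matrices are circulant and their product is $J$, so $N=\tau$. On a common unit eigenvector orthogonal to $\mathbf 1$, their eigenvalues $w_l$ have product zero. For some $\alpha$ they satisfy $|w_l|=|\cos 2^l\alpha|$ and $|1-w_l|=|\sin2^l\alpha|$.

Call $l$ large if $|1-w_l|>\frac12$, in which case $|w_l|<\sqrt3/2$. If $l<\tau-1$ is not large, then $|1-w_{l+1}|\ge\sqrt3\,|1-w_l|$. So $|1-w_l|$ sums to less than $3$ over any stretch of at most $\tau$ cyclically consecutive indices that are not large. It follows that

$$
\sum_{n<\tau}|1-w_{k+n}|\,|w_k\cdots w_{k+n-1}|\le4\sum_{n\ge0}(\sqrt3/2)^n ,
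$$

and the same bound holds with time reversed.

In this eigencoordinate, $x=\mathcal Rf$ is given by $x_k=\sum_{n<\tau}\zeta^{-n-1}w_{k-1}\cdots w_{k-n}f_{k-n-1}$. Thus $(q-1)x=f-(1-w)x$ has mean absolute value at most $C\|f\|$, and so does each of its Fourier coefficients.

Take $x,y$ as in (b). Summing squares over eigencoordinates gives $|\Delta_j|\,\|\hat x_j\|\le C$, and likewise $|\Delta_j|\,\|\hat y_j\|\le C$. Using $|\Delta_0|\le C/\tau$ and (S1),

$$
|\langle y,K(q-1)x\rangle|\le9\omega\tau^2|\Delta_0|+C\omega\sum_{j\ne0}|\Delta_j|^{-1}\le C\omega\tau\ell .
$$

For small $c$, inequality (S4) fails. ∎

**Theorem 3 (Sharpness).**

**(a)** For all integers $\tau\ge5$ and $p\ge2$, there is a symmetric PSD schedule with $g\asymp1/(p\tau)$ and $\omega^\star\asymp g/\tau^2$.

**(b)** Let $\tau\ge3$ and $g\in(0,1]$. On the nodes $r\in\{\pm1\}^\tau$, let $W^{(l)}=(1-\frac g2)I+\frac g2P_l$, where $P_l$ flips coordinate $l$. This schedule is commuting, symmetric and PSD, has $\epsilon_\tau=1-g$, and satisfies $\omega^\star\asymp\Psi/\tau$.

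The case $g=1$ of (b) is the one-peer hypercube.

*Proof.* The lower bounds are in Theorem 2. By Lemma 2(3) and Theorem 1(2), the bound $\omega^\star\le\omega$ follows once some Hermitian family $0\preceq K_r\preceq\omega I$ has a mode with $|\zeta|\ge1$ and $(v,z_\perp)\ne0$.

**(a)** Take the nodes $\mathbb Z_\tau\times\{1,\dots,p\}$. Let $W^{(l)}$ average within each group

$$
\{(a,1),\dots,(a,p-1),(a-l,p)\},\qquad a\in\mathbb Z_\tau .
$$

Put $\alpha=1/p$ and $\vartheta=2\pi/\tau$. At frequency $j$ in the variable $a$, the matrix $W^{(l)}$ is the orthogonal projection onto $p^{-1/2}(1,\dots,1,e^{ij\vartheta l})$. Consecutive vectors have inner product $1-\alpha+\alpha e^{-ij\vartheta}$. At $j=0$ the projection is $J$. Hence $\epsilon_\tau=|\beta|^{\tau-1}$, where

$$
\beta=1-\alpha+\alpha e^{-i\vartheta},\qquad |\beta|^2=1-4\alpha(1-\alpha)\sin^2(\pi/\tau).
$$

This gives $g\asymp\alpha/\tau$.

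Let $d=1$, with $K_r=\omega$ on the first $p-1$ layers and $K_r=0$ on the last. Denote the vectors above at frequency $1$ by $w_l$. With $z^k=\xi_kw_{k-1}$ and $\eta_k=w_k^*v^k$, recursion (2) becomes

$$
\xi_{k+1}=\beta\xi_k-\eta_k,\qquad \eta_{k+1}=\beta\eta_k+\omega(1-\alpha)(\xi_{k+1}-\xi_k).
$$

The tracker is recovered from $v^{k+1}=\eta_kw_k+K(z^{k+1}-z^k)$, and the constraint in (2) holds because both sides vanish. So a mode exists whenever

$$
(\zeta-\beta)^2+\omega(1-\alpha)(\zeta-1)=0 .
$$

Put $b_1=1-\cos\vartheta$ and $b_2=\sin\vartheta$. For $\tau\ge5$ we have $b_2-b_1\asymp1/\tau$. The equation holds for

$$
\zeta=1-i\alpha(b_2-b_1),\qquad \omega=\frac{2\alpha b_1^2}{(1-\alpha)(b_2-b_1)},
$$

because then $\zeta-\beta=\alpha b_1(1+i)$. Here $|\zeta|>1$ and $\omega\asymp\alpha/\tau^3\asymp g/\tau^2$.

**(b)** On a product of coordinate functions, $W^{(l)}$ has eigenvalue $1-g$ if $r_l$ is a factor and eigenvalue $1$ otherwise. This proves the stated properties of the schedule.

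*Step 1: a scalar characteristic equation.* Let $d=\tau+1$, with basis $\mathbf e_0,\dots,\mathbf e_{\tau-1},\mathbf e_*$. Put

$$
\Sigma_r=\operatorname{diag}(r_0,\dots,r_{\tau-1},1),\qquad K_r=\Sigma_rM\Sigma_r .
$$

On states of the form $(\Sigma_rx)_r$, the operators $K$, $W^{(l)}$ and $J$ act on $x$ as $M$, $I-g\mathbf e_l\mathbf e_l^*$ and $\mathbf e_*\mathbf e_*^*$.

The vectors $\varphi_j=\sum_le^{-2\pi ijl/\tau}\mathbf e_l$ and $\varphi_*=\sqrt\tau\,\mathbf e_*$ are orthogonal and have equal length. We seek

$$
z_k=\sum_j\tilde z_je^{2\pi ijk/\tau}\varphi_j+\tilde z_*\varphi_*,
$$

and likewise for $v$ and $u$. Put $\gamma=g/\tau$, $V=\sum_j\tilde v_j$ and $\Xi=\sum_j(\tilde z_j-\tilde v_j)$. Since $\mathbf e_k=\tau^{-1}\sum_je^{2\pi ijk/\tau}\varphi_j$, system (3) becomes

$$
\Delta_j\tilde z_j=-\tilde v_j-\gamma\Xi,\qquad \Delta_j\tilde v_j=\Delta_j\tilde u_j-\gamma V,\qquad \tilde u_*=\tilde v_*=-\Delta_0\tilde z_* .
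$$

If $\tilde u_j=\chi_j\tilde z_j$ and the denominators below are nonzero, the first two equations are solved by

$$
\tilde z_j=\gamma\,\frac{V/\Delta_j-\Xi}{\Delta_j+\chi_j},\qquad \tilde v_j=-\gamma\,\frac{V+\chi_j\Xi}{\Delta_j+\chi_j}.
$$

Summing over $j$ shows that a solution with $(\Xi,V)\ne0$ exists when

$$
(1+\alpha_1)^2+\alpha_3(\alpha_2-1)=0, \tag{S6}
$$

where

$$
\alpha_1=\sum_j\frac{\gamma}{\Delta_j+\chi_j},\qquad
\alpha_2=\sum_j\frac{\gamma}{\Delta_j(\Delta_j+\chi_j)},\qquad
\alpha_3=\sum_j\frac{\gamma\chi_j}{\Delta_j+\chi_j}.
$$

For $j\ne0$ define $M\varphi_j=\chi_j\varphi_j$, with $\chi_j=\omega$ if $0<j<\tau/2$ and $\chi_j=0$ otherwise. This is a discrete Hilbert-transform construction, of the kind responsible for the logarithmic growth of triangular truncation [13]. Put

$$
h=\sum_{j\ne0}\frac{\chi_j}{\Delta_j+\chi_j},\qquad \Lambda=\frac\omega2\sum_{0<j<\tau/2}\cot\frac{\pi j}\tau\asymp\kappa\ell .
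$$

Suppose that $\kappa\le1$. By (S1), $|\Delta_j+\chi_j|\ge|j|/\tau$ for $j\ne0$. Replacing each denominator in $h$ by $e^{2\pi ij/\tau}-1$ therefore changes $h$ by $O(\kappa^2+\kappa\tau|\Delta_0|)$. Since $(e^{it}-1)^{-1}=-\frac12-\frac i2\cot\frac t2$,

$$
\operatorname{Im}h=-\Lambda+O(\kappa^2+\kappa\tau|\Delta_0|),\qquad \operatorname{Re}h=O(\kappa+\kappa\tau|\Delta_0|). \tag{S7}
$$

It remains to define $M$ on the span of $\varphi_0$ and $\varphi_*$.

*Step 2: $\omega^\star\le C/(\tau\ell)$.* Let $M$ vanish on that span, take $\chi_0=\tilde z_*=0$, and choose $\omega$ so that $\Lambda=4$. We claim that (S6) has a root with $|\zeta|>1$ for all large $\tau$, uniformly in $g$. The remaining values of $\tau$ are covered by $\omega^\star\le2$.

If the claim fails, it fails along a sequence with $\tau\to\infty$ and $g\to g_0\in[0,1]$. Along it, $\kappa\to0$. Consider the equation

$$
(\xi+1)^2=4i(1+g_0\xi). \tag{S8}
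$$

It has a root $\xi_0$ with $2\operatorname{Re}\xi_0+g_0|\xi_0|^2>0$, as we now check.

- If $g_0=0$, take $\xi_0=-1+2e^{i\pi/4}$.
- If $g_0>0$, the roots satisfy $1+g_0\xi=t_\pm^2$, where $t_\pm=g_0e^{i\pi/4}\pm\sqrt{ig_0^2+1-g_0}$. We have $|t_+t_-|=1-g_0$ and
$$|t_+|^2+|t_-|^2\ge2g_0^2+2(1-g_0)>1+(1-g_0)^2 .$$
Thus $(1-|t_+|^2)(1-|t_-|^2)<0$, and one root has $|1+g_0\xi_0|>1$. By (S8), the number $1+g_0\xi_0$ is not real.

In both cases $\xi_0\ne0$ and $1+g_0\xi_0\notin(-\infty,0]$. On a small disc around $\xi_0$, put $\lambda=1+g\xi$ and let $\zeta=\lambda^{1/\tau}$ be the principal root. It is analytic there for large $\tau$, and $\tau|\Delta_0|$ stays bounded. The identities

$$
\sum_j\frac1{\Delta_j}=\frac\tau{\lambda-1},\qquad \sum_j\frac1{\Delta_j^2}=\frac{\tau^2\lambda}{(\lambda-1)^2}-\frac\tau{\lambda-1},
$$

together with (S1), give

$$
\alpha_1=\frac1\xi+O(\kappa),\qquad \gamma\alpha_2=\frac\lambda{\xi^2}-\frac\gamma\xi+O(\kappa).
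$$

Also $\alpha_3=\gamma h$, and $h\to-4i$ by (S7). The left side of (S6) therefore converges uniformly to $\big((\xi+1)^2-4i(1+g_0\xi)\big)/\xi^2$. By Hurwitz's theorem it has zeros tending to $\xi_0$. Eventually these satisfy $|\lambda|^2-1=g(2\operatorname{Re}\xi+g|\xi|^2)>0$, a contradiction.

*Step 3: the cube root.* If $g\ell$ exceeds a fixed constant $c_0$, then $\Psi\asymp1/\ell$ and Step 2 suffices. Otherwise choose $\omega$ so that $\Lambda=C_1(g\ell)^{1/3}$, which gives $\omega\asymp\Psi/\tau$. We fix a small constant $\eta$, then a large constant $C_1$, and then $c_0$ so small that $\Lambda\le\eta$ and $g\ell\le\eta\Lambda$. The $O(\cdot)$ constants below do not depend on these choices.

Take $\zeta=e^{i\vartheta}$ with $\vartheta=\eta\gamma\Lambda$. Let primes denote sums with the term $j=0$ omitted. By (S1),

$$
B:=1+\alpha_1'=1+O(g\ell),\qquad \Gamma:=\gamma(\alpha_2'-1)=O(g).
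$$

Multiplying (S6) by $\Delta_0(\Delta_0+\chi_0)$ gives an equation that is linear in $\chi_0$:

$$
\chi_0\Delta_0\big(B^2+(1+h)\Gamma\big)+(B\Delta_0+\gamma)^2+h(\gamma^2+\Delta_0^2\Gamma)=0 .
$$

Its solution is

$$
\chi_0=\frac{i\gamma}{\eta\Lambda}\big(1+h+O(\eta\Lambda)\big).
$$

By (S7), $\operatorname{Im}h=-\Lambda+O(\eta\Lambda)$ and $\operatorname{Re}h=O(\eta)$. For small $\eta$ it follows that

$$
\operatorname{Re}\chi_0\ge\frac\gamma{2\eta},\qquad \operatorname{Im}\chi_0>0,\qquad \vartheta\le|\chi_0|\le\frac{2\gamma}{\eta\Lambda}.
$$

In particular, $\Delta_0+\chi_0\ne0$.

Since $\chi_0$ is not real, we use the consensus direction to realize it with a Hermitian $M$. Put $y=\operatorname{Im}\chi_0/\sin\vartheta$ and

$$
a=\varphi_0+\sqrt y\,\varphi_*,\qquad b=\chi_0\varphi_0-\Delta_0\sqrt y\,\varphi_* .
$$

Then $a^*b=\tau(\chi_0-y\Delta_0)$ is real and at least $\tau\operatorname{Re}\chi_0$, and $\|b\|^2\le3\tau|\chi_0|^2$. On the span of $\varphi_0$ and $\varphi_*$, define $M=bb^*/(a^*b)$. This matrix is PSD and maps $a$ to $b$. Its norm is at most

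$$
\frac{24\gamma}{\eta\Lambda^2}=\frac{24}{\eta C_1^3}\cdot\frac{\Lambda}{\tau\ell}\le\omega
$$

for large $C_1$. Taking $\tilde z_*=\sqrt y\,\tilde z_0$ gives the required mode on the unit circle. ∎

**Remark S1 (Relation to the theorem of [1]).** The third step-size restriction in [1, Supplementary Theorem 2] already forces $\mu L\le g^2/(32\tau^2)$. Theorem 2(a) covers this range, and $(1-\mu m/2)^\tau\le1-m\tau\mu/4$ holds on it. Since our bounds on $\rho$ are strict, each gives an estimate $\|(z^k,v^k)\|\le\varrho\,\bar\rho^{\,k}\|(z^0,v^0)\|$, where $\bar\rho$ is the stated rate and $\varrho$ depends on $K$ and $\theta$. Theorem 2(a) serves as a baseline, and its order $g^2/\tau^2$ is the one used for other function classes in [6, 7].

## Note S1: Proof of Lemma 1

Expand $\mathcal R=\sum_{n\ge0}(q^{-1}W)^nq^{-1}J_\perp$. Every $W_k$ has norm $1$. If $a\ge1$ and $a\tau\le n<(a+1)\tau$, a product of $n$ consecutive matrices contains at least $a-1$ complete periods.

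Put $b=(1-g/8)^{-1}$. Then $\max\{1,|\zeta|^{-\tau}\}\le b\le8/7$ and $1-\epsilon_\tau b=7gb/8$. Hence the series converges, and

$$
\|\mathcal R\|\le\tau b+\frac{\tau b^2}{1-\epsilon_\tau b}\le\Big(\frac87+\frac{64}{49}\Big)N<3N.\qquad∎
$$

## Note S2: Proof of Lemma 2

For (1), replace $K_r=A_r+iB_r$ by the real symmetric matrix $\begin{pmatrix}A_r&-B_r\\B_r&A_r\end{pmatrix}$. A unitary matrix independent of $r$ transforms it into the direct sum of $K_r$ and its complex conjugate.

Now let $|\zeta|\ge1$, and consider a solution of (3) with $u=0$. It has $Jv=0$, so Lemma 1 gives $v=0$ and then $z_\perp=0$. If moreover $u=Kz$ and $\bar K\succ0$, then $z=0$. This proves (2).

For (3), split $\mathbb C^d$ into $\ker\bar K=\bigcap_r\ker K_r$ and its orthogonal complement. By the previous paragraph, $(u,v,z_\perp)$ vanishes on the kernel. The component in the complement is therefore a mode of a family with positive definite average. Apply (1). ∎

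## Note S3: Proof of Lemma 3

Put $S_r=A_r^*B_r$ and $S=\operatorname{blkdiag}(S_r)$. If the $M_r$ exist, then $S_r=A_r^*M_rA_r$ and $B_r^*B_r=A_r^*M_r^2A_r\preceq aS_r$. Also,

$$
B=[M_1^{1/2}\ \cdots\ M_R^{1/2}]\operatorname{blkdiag}(M_r^{1/2}A_r).
$$

The first factor has squared norm $\|\sum_rM_r\|$. So $\sum_rM_r\preceq bI$ implies $B^*B\preceq bS$.

Conversely, $B_r^*B_r\preceq aS_r$ implies $S_r\succeq0$ and $\ker S_r\subseteq\ker B_r$. Define $M_r=B_rS_r^\dagger B_r^*$, using the pseudoinverse. Then

$$
M_rA_r=B_rS_r^\dagger S_r=B_r,\qquad \|M_r\|=\|B_r(S_r^\dagger)^{1/2}\|^2\le a .
$$

If $B^*B\preceq bS$, then also $\|\sum_rM_r\|=\|B(S^\dagger)^{1/2}\|^2\le b$. ∎

## Note S4: Proof of Lemma 4

Lemma 1 applies because $\nu/2\le1/(8N)$. For an eigenvalue $a\in[\nu,1]$ of $\bar K$ we have $|\Delta_j+a|\ge|\zeta|-(1-a)\ge a/2$. Hence $|\Delta_j|\le3|\Delta_j+a|$.

By (S2), $z_\perp=-\mathcal RWv_\perp$. So (S3) gives

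$$
\|\bar v\|\le3\omega\|z_\perp\|\le9\omega N\|v_\perp\| .
$$

If $v_\perp=0$, then $z_\perp=0$ and $v=0$, and $Jv=JKz$ forces $z=0$. Thus $v_\perp\ne0$. The second identity in (S2) gives

$$
v_\perp=-\mathcal RK(q-1)\mathcal RWv_\perp-\mathcal RKE\bar v,
$$

and taking norms proves (S4).

Finally, $(q-1)\mathcal R=J_\perp+(W-I)\mathcal R$ has norm at most $7N$. For $\omega\le1/(24N^2)$, the right side of (S4) is at most $21/24+27/576<1$. ∎

## Note S5: Proof of Lemma 5

Let $\mathcal M=I-q^{-1}W$ and $D=I-q^{-1}$. Since $\frac12\le|\zeta^\tau|\le1$ and $|\arg\zeta|\le\pi/\tau$, we have $|\tau\log\zeta|\le Cs$. Consequently,

$$
|\zeta^{-n}-1|\le Cs\ \ (0\le n\le\tau),\qquad \tau(1-\zeta^{-1})=\sigma+O(s^2),\qquad 1-|\zeta|\le Cs/\tau .
$$

Commutation gives $(q^{-1}W)^\tau=\zeta^{-\tau}(I-G)$, and hence

$$
\mathcal M^{-1}=(1+\sigma)F\sum_{n<\tau}(q^{-1}W)^n .
$$

Work in a common orthonormal eigenbasis. In one coordinate, let $w_k\in[0,1]$ be the eigenvalues and $a=1-\prod_kw_k$. Every product of fewer than $\tau$ consecutive $w_k$ lies in $[1-a,1]$. The sum above therefore equals $\tau\Pi+O(\tau(s+a))$ in that coordinate. By (S5),

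$$
\mathcal M^{-1}=\tau\big(F\Pi+O(1)\big),\qquad (1-|\zeta|)\,\|\mathcal M^{-1}\|\le C. \tag{S9}
$$

The mode equations read $z=-(\mathcal M^{-1}-I)v$ and $\mathcal Mv=KDz$. So $v\ne0$ and

$$
v+\mathcal M^{-1}KD(\Pi+\Pi')(\mathcal M^{-1}-I)v=0 .
$$

We have $D\Pi=(1-\zeta^{-1})\Pi$, $s\|F\|\le3$ and $s\le2$. By (S9), the operator containing $\Pi$ equals $\sigma F\mathcal KF\Pi+O(\kappa)$.

Since $\mathcal M^{-1}-I=\mathcal M^{-1}q^{-1}W$, it remains to prove $\|\mathcal M^{-1}KD\Pi'\mathcal M^{-1}\|\le C\kappa\ell$. Let $x=\mathcal M^{-1}f$. In one eigencoordinate, $\zeta x_{k+1}=w_kx_k+\zeta f_{k+1}$. Take absolute values and average over a period. Writing $\|\cdot\|_1$ for the mean absolute value and using (S9), we get

$$
\|(1-w)x\|_1\le(1-|\zeta|)\|x\|_1+\|f\|_1\le C\|f\| .
$$

Thus $Dx=f-q^{-1}(1-w)x$ has $\|Dx\|_1\le C\|f\|$, which bounds each of its Fourier coefficients. Summing squares over eigencoordinates gives $|\Delta_j|\,\|\hat x_j\|\le C\|f\|$.

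The sequence $y=(\mathcal M^*)^{-1}f'$ satisfies $\bar\zeta y_k=w_ky_{k+1}+\bar\zeta f'_k$. The same argument gives $|\Delta_j|\,\|\hat y_j\|\le C\|f'\|$. By (S1),

$$
|\langle y,KD\Pi'x\rangle|\le2\omega\sum_{j\ne0}|\Delta_j|\,\|\hat y_j\|\,\|\hat x_j\|\le C\omega\tau\ell\,\|f\|\,\|f'\|.\qquad∎
$$

## Note S6: Proof of Lemma 6

Put $\delta_0=\min\{\kappa/Q,\ g^2/\kappa\}$ and $T=I+\sigma F\mathcal KF$. We treat three ranges of $s$.

*Case 1: $s\ge18\kappa$.* By (S5), $\|T-I\|\le9\kappa/s\le\frac12$.

*Case 2: $s\le\sqrt{c_1}\,\delta_0$.* Put $B=\mathcal K^{1/2}E$ and $F_\perp=FJ_\perp$. Then

$$
B^*B\succeq(\kappa/Q)I\succeq2sI,\qquad \|F_\perp\|\le2/g,\qquad s\kappa/g^2\le\sqrt{c_1}.
$$

In consensus and disagreement coordinates,

$$
T=\begin{pmatrix}I+B^*B/\sigma&B^*\mathcal K^{1/2}F_\perp\\ F_\perp\mathcal K^{1/2}B&I+\sigma F_\perp\mathcal KF_\perp\end{pmatrix}.
$$

The inverse $A=\sigma(\sigma+B^*B)^{-1}$ of the first block satisfies

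$$
\|A\|\le1,\qquad \|AB^*\|,\ \|BA\|\le\sqrt{2s},\qquad \|BAB^*\|\le2s .
$$

Hence $AT_{12}$ and $T_{21}A$ have norm at most $2\sqrt{2s\kappa}/g$. The Schur complement $T_{22}-T_{21}AT_{12}$ is within $12s\kappa/g^2$ of the identity. For small $c_1$, block inversion gives $\|T^{-1}\|\le C$.

*Case 3: $\sqrt{c_1}\,\delta_0<s<18\kappa$.* Let $Tw=f$, $x=Fw$ and $\mathcal D=x^*(2G+\mathcal K)x$. Multiplying $Tw=f$ by $x^*(\sigma+G)$ gives

$$
\sigma^2\|x\|^2+\sigma\mathcal D+\|Gx\|^2=x^*(\sigma+G)f. \tag{S10}
$$

The right side has modulus at most $\|w\|\|f\|$, because $\sigma+G$ is normal.

Divide (S10) by $\sigma$ and take real parts. We have $-\operatorname{Re}\sigma=\frac12(1-|\zeta^\tau|^2+s^2)\le\delta+s^2$. By (S5), $s\|x\|\le3\|w\|$ and $\|Gx\|\le2\|w\|$. Therefore

$$
\mathcal D\le\frac{\|w\|\|f\|}{s}+13\Big(1+\frac\delta{s^2}\Big)\|w\|^2. \tag{S11}
$$

Equation (S10) also gives $s^2\|x\|^2\le s\mathcal D+\|Gx\|^2+\|w\|\|f\|$. Combining this with $\|w\|^2\le2s^2\|x\|^2+2\|Gx\|^2$ yields

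$$
\|w\|^2\le4s\mathcal D+8\|Gx\|^2+4\|f\|^2 .
$$

To bound $Gx$, split the spectrum of $G$ at a level $b>0$. The eigenvalues below $b$ contribute at most $b\mathcal D$ to $\|Gx\|^2$, and contribute nothing if $b=g$. For the other eigenvalues, use

$$
Gx=GFf-\sigma GF^2\mathcal Kx,\qquad \|\mathcal Kx\|^2\le\kappa\mathcal D .
$$

By (S5), they contribute at most $8\|f\|^2+32s^2\kappa\mathcal D/b^2$. Taking the better of $b=(s^2\kappa)^{1/3}$ and $b=g$, we obtain

$$
\|w\|^2\le C\|f\|^2+C\beta\mathcal D,\qquad \beta=s+\min\Big\{(s^2\kappa)^{1/3},\ \frac{s^2\kappa}{g^2}\Big\}. \tag{S12}
$$

In the present range of $s$,

$$
\beta\le C\kappa\le Cc_1,\qquad \frac{\beta\delta}{s^2}\le\frac\delta s+\frac{\delta\kappa}{g^2}\le\sqrt{c_1}+c_1 .
$$

Bounding the minimum in (S12) by the geometric mean with weights $\frac34$ and $\frac14$ also gives $\beta/s\le1+\sqrt{\kappa/g}$.

Substitute (S11) into (S12). For small $c_1$,

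$$
\|w\|^2\le C\|f\|^2+C\big(1+\sqrt{\kappa/g}\big)\|w\|\|f\|+\tfrac12\|w\|^2 .
$$

Hence $\|w\|\le C(1+\sqrt{\kappa/g})\|Tw\|$ for every $w$. This proves that $T$ is invertible and gives the stated bound. ∎
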